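# A Sharp Trade-off between Counting and Detection in Adaptive Top-r Monitoring of Sparse Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive top-r scheme monitors $K$ data streams by estimating how many have changed and summing that many of the largest CUSUM statistics. We determine how far such schemes can be improved through the choice of estimator. We assume independent streams with known distributions and information number $\mu$, a fixed number $m$ of changed streams, and $K\to\infty$ with an average run length $\gamma$ between a power of $K$ and $\exp(K^{o(1)})$. Suppose the estimator catches up with the true count within $\tau$ observations, where $\mu\tau-\log K$ is not too small, and does not overcount at the alarm. Then, outside boundary cases, the best possible delay is asymptotically
$$\frac{\log\gamma+\max(m,j)\log K}{m\mu},\qquad j=\Big\lfloor\frac{\log\gamma}{\mu\tau-\log K}\Big\rfloor .$$
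We also find the first-order threshold and delay of the Benjamini–Hochberg scheme of Cao and Zhang (2024), which they left open. At any fixed level, its delay has the order of the product $\log\gamma\cdot\log K$, and almost all streams selected at the alarm are unchanged.

**Keywords:** CUSUM, false discovery rate, lower bound, quickest change detection

## 1 Introduction

A common way to monitor many data streams in real time is to run one CUSUM statistic (Page, 1954) per stream and combine the results. One may take their maximum (the MAX scheme of Tartakovsky et al., 2006), their sum (Mei, 2010), the sum of the $r$ largest (Mei, 2011), or a sum of thresholded values (Liu et al., 2019). Halme and Koivunen (2026) give a recent survey.

Much is known about the best delay when the form of the procedure is unrestricted. Fellouris and Sokolov (2016) obtained second-order optimal rules for a fixed number of streams. Chan (2017), Huang (2023) and Gong et al. (2024) studied optimal delays for a growing number of Gaussian streams. Their lower bounds apply to all procedures alike, so they do not measure the cost of building a procedure around an estimated number of changed streams.

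Cao and Zhang (2024) proposed such a procedure. They apply the step-down version of the Benjamini–Hochberg (BH) rule (Benjamini and Hochberg, 1995) to the CUSUMs and use the resulting count as $r$. They proved that, at small levels, the count has mean close to $1$ before the change and close to $m+1$ long after $m$ streams change. They viewed this accuracy as the source of efficient detection, and left the false alarm rate and worst-case delay open.

We show that, within this design, quick counting slows detection. A change in $j$ streams is counted while the evidence for it is still too weak to justify an alarm. The threshold must therefore exceed the sum of $j$ large CUSUMs, and a change in fewer streams has to reach the same threshold.

There are three contributions, all in the setting described in the abstract. First, we prove a delay lower bound for every estimator with a given counting time that does not overcount at the alarm. The estimator may use all past raw data. Second, we find the first-order threshold and delay of the BH scheme for both fixed and vanishing levels, outside boundary cases. At a fixed level it is slower than MAX by an unbounded factor. Third, we show that a suitable vanishing level attains the lower bound for $m\le j$, and we construct an estimator that attains it for all fixed $m$ at once. To our knowledge these results are new. They concern plain sums of the largest CUSUMs with a constant threshold. Other statistics, such as soft-thresholded sums, avoid the loss.

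Section 2 sets out the model. Sections 3, 4 and 5 present the three contributions in turn. Section 6 gives two numerical examples, and Section 7 concludes. The theorems are proved in the Appendix.

## 2 Preliminaries

### 2.1 *Change-point detection in many data streams*

We observe independent variables $X_{k,n}$, $1\le k\le K$, $n\ge1$. Under $\mathbf P_{\nu,\mathcal S}$, the density of $X_{k,n}$ is $f_1$ if $k\in\mathcal S$ and $n\ge\nu$, and is $f_0$ otherwise. We write $\mathbf P_0$ when nothing changes, and $\mathbf P_m$ when $\nu=1$ and $\mathcal S=\{1,\dots,m\}$. The history up to time $n$ is $\mathcal F_n$.

The densities are fixed and mutually absolutely continuous. We assume that under $f_1$ the variable $Z_{k,n}=\log\{f_1(X_{k,n})/f_0(X_{k,n})\}$ is non-arithmetic, with mean $\mu\in(0,\infty)$ and variance $\sigma^2<\infty$. Put
$$U_{k,n}=\sum_{t\le n}Z_{k,t},\qquad W_{k,n}=\max(W_{k,n-1}+Z_{k,n},0),\qquad W_{k,0}=0 .$$
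Dropping the stream index, let $t(x)=\inf\{n:U_n>x\}$. By renewal theory (Siegmund, 1985, Chapter VIII), the limit
$$\kappa=\lim_{x\to\infty}\mathbf E_{f_1}e^{-(U_{t(x)}-x)}$$
exists and lies in $(0,1)$.

A stopping time $T$ must meet the average run length (ARL) constraint $\mathbf E_0T\ge\gamma$. Its worst-case delay (Lorden, 1971) is
$$D_m(T)=\max_{|\mathcal S|=m}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbf E_{\nu,\mathcal S}[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
Write $L=\log K$ and $g=\log\gamma$. In all asymptotic statements,
$$K\to\infty,\qquad L=O(g),\qquad \log g=o(L).\tag{1}$$
Procedures and tuning parameters may depend on $K$. The number $m\ge1$ is fixed unless stated otherwise.

Two benchmarks will be useful. The MAX scheme has delay asymptotic to $(g+L)/\mu$, while
$$\inf_{T:\ \mathbf E_0T\ge\gamma}D_m(T)\sim\frac{g+mL}{m\mu}.\tag{2}$$
The infimum is attained to first order by the soft-thresholding statistic $\sum_k(W_{k,n}-L)^+$ of Liu et al. (2019). Relation (2) follows from standard arguments, which we include in the Appendix.

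### 2.2 *Adaptive top-r schemes and false discovery rate control*

Let $W_{[1],n}\ge\dots\ge W_{[K],n}$ be the ordered CUSUMs, and let $V_{r,n}=\sum_{i\le r}W_{[i],n}$. A *counter* is any sequence of $\mathcal F_n$-measurable variables $R_n\in\{1,\dots,K\}$. It defines the scheme
$$T(R,b)=\inf\{n\ge1:G_n\ge b\},\qquad G_n=V_{R_n,n}.\tag{3}$$
We set $R_T=0$ when $T=\infty$.

For $\alpha\in(0,1]$, the step-down BH rule applied to the p-values $e^{-W_{k,n}}$ makes
$$N_n=\max\Big\{0\le r\le K:\ W_{[i],n}>\log\frac{K}{i\alpha}\text{ for all }1\le i\le r\Big\}\tag{4}$$
rejections. The scheme $T_\alpha(b)$ of Cao and Zhang (2024) is (3) with $R_n=\min(N_n+1,K)$.

Our results are expressed through
$$j(a)=\lfloor g/a\rfloor,\qquad B(a)=g+\{j(a)+1\}L .$$
To avoid the jumps of the integer part, call a positive sequence $a$ *regular* if $g/a$ has a limit in $[0,\infty]$ that is not a positive integer. Then $j(a)$ is eventually constant or tends to infinity. If $a'\sim a$, then $a'$ is also regular and $B(a')\sim B(a)$.

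## 3 A lower bound for general counters

In this section we show that the speed of a counter alone forces a large threshold.

**Definition 1.** A counter has *counting time* $\tau=\tau_K\in\mathbb N$ if there is $\delta=\delta_K\to0$ such that
$$\mathbf E_{\nu,\mathcal S}\big[\min(R_{\nu+n-1},|\mathcal S|+1)\mid\mathcal F_{\nu-1}\big]\ge(1-\delta)(|\mathcal S|+1)\tag{5}$$
almost surely, for all $\nu\ge1$, $n\ge\tau$ and $1\le|\mathcal S|<K$.

This is a conditional, truncated form of the lower bound in Theorem 1 of Cao and Zhang (2024). The BH rule rejects every stream whose CUSUM exceeds $h=\log(K/\alpha)$, and each CUSUM is at least the sum of its increments since time $\nu$. Hence, if $\mu\tau>h$, Chebyshev's inequality gives (5) for the BH counter with
$$\delta=\sigma^2\tau/(\mu\tau-h)^2 .\tag{6}$$

**Theorem 1.** *Assume (1). Let $R$ have counting time $\tau$, where $a=\mu\tau-L$ is regular and $a/(\sqrt L+\log g)\to\infty$. Put $j=j(a)$. If $T=T(R,b)$ satisfies $\mathbf E_0T\ge\gamma$, then*
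$$b\ge(1-o(1))B(a).\tag{7}$$
*Suppose also that the counter does not overcount at the alarm, in the sense that*
$$\mathbf P_m(R_T>m+1+\varepsilon j)\to0\quad\text{for every }\varepsilon>0 .\tag{8}$$
*Then*
$$D_m(T)\ge(1-o(1))\,\frac{g+\max(m,j)L}{m\mu}.\tag{9}$$

In (2), the term $mL$ is the cost of locating the changed streams. By (9), an adaptive top-r scheme pays for locating $j$ streams even when fewer have changed, and $j$ grows as the counter becomes faster. Condition (8) excludes counters that jump to a large value merely to trigger the alarm. It holds whenever $R_T\le m+1$ with probability tending to one.

**Corollary 1.** *Assume (1), and let $T=T(R,b)$ satisfy $\mathbf E_0T\ge\gamma$.*

*(a) If $R$ has a counting time $\tau\le(1+o(1))L/\mu$ and $R_T$ is bounded in $\mathbf P_m$-probability, then $D_m(T)/(g+L)\to\infty$.*

*(b) If all conditions of Theorem 1 hold and $L=o(g)$, then*
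$$\frac{\log K}{\mu\tau}+\frac{\log\gamma}{m\mu D_m(T)}\le1+o(1).\tag{10}$$

An affected CUSUM needs about $L/\mu$ observations to reach the largest unaffected one. The first term in (10) is thus a counting efficiency, and the second is the usual detection efficiency. Asymptotically, the two add up to at most one.

## 4 Threshold and delay of the BH scheme

We now turn to the question left open by Cao and Zhang (2024). Let $I(x)=x-1-\log x$ and
$$A=I(\kappa\alpha).$$
Uniformly in $\alpha\in(0,1]$, we have $A\ge I(\kappa)>0$ and $A=\log(1/\alpha)+O(1)$.

**Theorem 2.** *Assume (1). Let $\alpha=\alpha_K\in(0,1]$ be such that $A$ is regular, and put $j=j(A)$.*

*(a) If $\mathbf E_0T_\alpha(b)\ge\gamma$, then $b\ge(1-o(1))B(A)$. Conversely, some $b\sim B(A)$ satisfies $\sup_n\mathbf P_0(G_n\ge b)\le1/(4\gamma)$, and hence $\mathbf E_0T_\alpha(b)\ge\gamma$.*

*(b) For every $b\sim B(A)$,*
$$D_m(T_\alpha(b))\sim\begin{cases}(g+jL)/(m\mu),&m\le j,\\[2pt] \{L+\min(A,g)\}/\mu,&m>j.\end{cases}$$

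A fixed level always gives a regular $A$, with $j\to\infty$. Therefore, for fixed $\alpha$,
$$D_m(T_\alpha(b))\sim\frac{\log\gamma\,\log K}{m\mu\,\{\kappa\alpha-1-\log(\kappa\alpha)\}}.\tag{11}$$
The reason is that in control the BH rule makes $r$ rejections with probability roughly $e^{-rA}$. Although its mean count is bounded, bursts of about $g/A$ rejections occur within $\gamma$ steps, and each rejection adds about $L$ to the statistic.

This loss cannot be seen when $K$ and $\alpha$ are fixed and $\gamma\to\infty$. In that limit $G_n$ is within the constant $Kh$ of the sum of all CUSUMs, so $T_\alpha$ inherits the first-order optimality proved by Mei (2010).

Such bursts also determine which streams are reported after a real change.

**Theorem 3.** *Assume (1), fix $\alpha\in(0,1]$, and let $T=T_\alpha(b)$ with $b\sim B(A)$. Then $R_T\to\infty$ in $\mathbf P_m$-probability. Consequently, the proportion of unchanged streams among those selected at the alarm tends to one in probability.*

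Li (2019) observed in simulations of related charts that the false discovery rate at an alarm can far exceed its value at fixed times. Dandapanthula and Ramdas (2025) showed that a finite ARL precludes worst-case control of that rate. Theorem 3 concerns the scheme's own alarm, raised after a change has occurred.

## 5 A counter that attains the lower bound

Let $\tau$ and $a=\mu\tau-L$ be as in Theorem 1, and use the BH rule at level
$$\alpha=\exp\{-a+(a\sqrt\tau)^{1/2}\}.\tag{12}$$
We add a step-up count that responds when several CUSUMs are jointly too large to be in control:
$$N_n'=\max\Big\{r:\ W_{[r],n}\ge L+\frac{\log(8\gamma)}r\Big\},\qquad \widetilde R_n=\min\{K,\ 1+\max(N_n,N_n')\},\tag{13}$$
where $\max\emptyset=0$. The idea of comparing each order statistic with a bound from its own null tail goes back to Berk and Jones (1979). Computing $\widetilde R_n$ takes one sort per time step.

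**Theorem 4.** *Assume (1). Let $a=\mu\tau-L$ be regular with $a/(\sqrt L+\log g)\to\infty$, and put $j=j(a)$. Take $\alpha$ from (12) and $b$ from the converse part of Theorem 2(a). Then both $T_\alpha(b)$ and $\widetilde T=T(\widetilde R,b)$ have ARL at least $\gamma$. Their counters have counting time $\tau$, and under $\mathbf P_m$ they stay at most $m+1$ up to and including the alarm, with probability tending to one. Moreover,*
$$D_m(\widetilde T)\sim\frac{g+\max(m,j)L}{m\mu}\qquad\text{for every fixed }m,$$
*and the same relation holds for $T_\alpha(b)$ when $m\le j$.*

Thus (9) is sharp. For $m\le j$, no counter that has the same counting time and satisfies (8) improves on the BH counter at level (12) to first order.

Inequality (10) is also sharp. If $L=o(g)$ and $\alpha=K^{-c}$ with $c>0$ fixed, then (6) and Theorem 2 give the limiting efficiencies $1/(1+c)$ and $c/(1+c)$.

## 6 Numerical examples

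### 6.1 *First-order delays*

Table 1 evaluates the formulas above for $\gamma=K^5$. The entries are limits, not simulation results. Shortening the counting time from $3$ to $1.3$ units triples the delay for a single changed stream.

Table 1: Limiting counting times and delays, in units of $(\log K)/\mu$.

| Scheme | $\tau$ | $m=1$ | $m=3$ | $m=5$ | $m=10$ | $m=20$ |
|---|---|---|---|---|---|---|
| $T_\alpha$, $\alpha=K^{-0.3}$ | 1.3 | 21 | 7 | 4.2 | 2.1 | 1.3 |
| $\widetilde T$ and bound (9) | 1.3 | 21 | 7 | 4.2 | 2.1 | 1.25 |
| $T_\alpha$, $\alpha=K^{-2}$ | 3 | 7 | 3 | 3 | 3 | 3 |
| $\widetilde T$ and bound (9) | 3 | 7 | 2.67 | 2 | 1.5 | 1.25 |
| Unrestricted optimum (2) | – | 6 | 2.67 | 2 | 1.5 | 1.25 |

### 6.2 *A finite-sample check*

Table 1 of Cao and Zhang (2024) shows little loss at $\alpha=0.1$. It uses $K=100$, a change from $N(0,1)$ to $N(1,1)$, and $b=12.43$ for a nominal ARL of $5000$. We show that, for the rule as defined, this threshold gives an ARL below $2800$.

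Under $f_1$, $Z\sim N(1/2,1)$ has an increasing hazard rate. Given the crossing time and the earlier path, the overshoot $U_{t(x)}-x$ is therefore stochastically at most $Z$ conditioned on $Z>0$. Also
$$\mathbf E_{f_1}(e^{-Z}\mid Z>0)=\Phi(-1/2)/\Phi(1/2)>0.446 .$$
Identity (14) in the Appendix then gives
$$\mathbf P_0(W_{k,25}>x)\ge q(x):=0.446\,e^{-x}\,\Phi\{(12.5-x)/5\},\qquad x\ge0 .$$

Since $h<7$, the event $\{W_{[1],25}>7,\ V_{2,25}>b\}$ implies $G_{25}>b$. This event is increasing, so we may bound its probability below using independent variables with tail $q$. Split according to whether the largest variable lies in $(x,x']=(7,8]$, $(8,9]$ or $(9,\infty)$, and require the second largest to lie in $(b-x,x]$. The three probabilities are
$$100\,\{q(x)-q(x')\}\big[\{1-q(x)\}^{99}-\{1-q(b-x)\}^{99}\big],$$
and they exceed $0.0029$, $0.0030$ and $0.0031$, respectively. Lemma 2(b) below gives $\mathbf E_0T_{0.1}(12.43)\le25/0.009<2800$. The nominal ARL therefore requires a larger threshold than the one reported.

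## 7 Conclusion

For known distributions and fixed $m$ in regime (1), we have found the best first-order delay of adaptive top-r schemes that have a given counting time and do not overcount at the alarm, under the conditions on $\tau$ in Theorem 1. The BH counter attains it for $m\le j$ when its level vanishes at the right rate, and the counter (13) attains it for every fixed $m$. At a fixed level, the BH scheme loses a factor of order $\log K$.

When both a fast count and a fast alarm are wanted, the count can be reported alongside a soft-thresholded alarm statistic. We have not treated growing $m$, unknown post-change distributions, or the boundary cases in which $g/a$ tends to a positive integer.

## Appendix

We write "whp" for "with probability tending to one". Throughout, $\varepsilon>0$ is small and fixed, and it is sent to zero after $K\to\infty$.

**Lemma 1.** *(a) $\mathbf P_0(W_n\ge x)\le e^{-x}$ for all $n$ and $x\ge0$.*

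*(b) As $x\to\infty$, $\sup_n\mathbf P_0(W_n>x)\le(\kappa+o(1))e^{-x}$. If also $(n\mu-x)/\sqrt n\to\infty$, then $\mathbf P_0(W_n>x)\sim\kappa e^{-x}$.*

*(c) If $n\ge L/\mu$, the largest of $K/2$ or more unaffected CUSUMs at time $n$ exceeds $L-L^{2/3}$ whp.*

*(d) If $n\to\infty$ and $\log n=o(L)$, then under $\mathbf P_m$, whp, at all times up to $n$ the affected CUSUMs are at most $(1+o(1))\mu n$ and the others are at most $(1+o(1))L$.*

*Proof.* By time reversal, $W_n$ has the law of $\max_{0\le t\le n}U_t$. A change of measure gives
$$\mathbf P_0(W_n>x)=e^{-x}\,\mathbf E_{f_1}\big[e^{-(U_{t(x)}-x)};\ t(x)\le n\big].\tag{14}$$
For $n\mu>x$, we have $\mathbf P_{f_1}(t(x)>n)\le n\sigma^2/(n\mu-x)^2$. This proves (a) and (b). Part (c) follows from (b) and independence, because $Ke^{-x}\to\infty$ at $x=L-L^{2/3}$. For (d), use $W_t/t\to\mu$ almost surely for the affected streams, and use (a) with a union bound for the others. □

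**Lemma 2.** *Let $T=\inf\{n:G_n\ge b\}$ for any statistic $G_n$.*

*(a) If $\mathbf P_0(G_n\ge b)\le1/(2\gamma)$ for all $n$, then $\mathbf E_0T\ge\gamma$.*

*(b) If $G_n$ is a fixed symmetric nondecreasing function of $(W_{1,n},\dots,W_{K,n})$, then $D_m(T)=\mathbf E_mT$. Moreover, $\mathbf ET\le n/\mathbf P(G_n\ge b)$ for every $n$, under $\mathbf P_0$ and under $\mathbf P_m$.*

*Proof.* For (a), $\mathbf E_0T\ge\sum_{n\ge0}\{1-n/(2\gamma)\}^+\ge\gamma$. For (b), resetting the CUSUMs to zero can only postpone the alarm. A reset just before the change gives the first claim. Resets every $n$ steps give independent trials, and hence the second. □

Part (b) applies to $T_\alpha$ and $\widetilde T$, because their counters are nondecreasing in the CUSUMs.

The next lemma combines the block argument of Lai (1998) with a mixture over affected sets, as in Chan (2017) and Huang (2023).

**Lemma 3.** *Let the integer $i\ge1$ satisfy $i(\sqrt L+\log g)=o(g)$, and put $n=\lfloor\{L+(1-\varepsilon)g/i\}/\mu\rfloor$. For any stopping time with $\mathbf E_0T\ge\gamma$, there are $\nu$ and $\mathcal S$ with $|\mathcal S|=i$ and $\mathbf P_0(T\ge\nu)>0$ such that*
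$$\mathbf P_{\nu,\mathcal S}(T<\nu+n\mid T\ge\nu)\to0 .$$

*Proof.* Some $\nu\in\{1,n+1,2n+1,\dots\}$ with $\mathbf P_0(T\ge\nu)>0$ satisfies $\mathbf P_0(T<\nu+n\mid T\ge\nu)\le n/\gamma$. Otherwise we would have $\mathbf E_0T<n\sum_{l\ge0}(1-n/\gamma)^l=\gamma$.

Put $Y_k=\sum_{t=\nu}^{\nu+n-1}Z_{k,t}$. On $\mathcal F_{\nu+n-1}$, the average $\mathbf Q$ of the measures $\mathbf P_{\nu,\mathcal S}$ over $|\mathcal S|=i$ has $\mathbf P_0$-density
$$\Lambda=\binom Ki^{-1}\sum_{|\mathcal S'|=i}\ \prod_{k\in\mathcal S'}e^{Y_k}.$$
Since $\Lambda$ is independent of $\mathcal F_{\nu-1}$,
$$\mathbf Q(T<\nu+n\mid T\ge\nu)\le ne^{-\varepsilon g/2}+\mathbf Q\{\log\Lambda>(1-\varepsilon/2)g\}.\tag{15}$$
The first term tends to zero because $n=O(g)$.

For the second term, fix $\mathcal S$ and work under $\mathbf P_{\nu,\mathcal S}$. A uniformly chosen $\mathcal S'$ contains a given set $\mathcal C$ with probability at most $(i/K)^{|\mathcal C|}$, and $\mathbf Ee^{Y_k}=1$ for $k\notin\mathcal S$. Summing over $\mathcal C=\mathcal S\cap\mathcal S'$ gives
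$$\mathbf E(\Lambda\mid Y_k,\ k\in\mathcal S)\le M:=\prod_{k\in\mathcal S}(1+ie^{Y_k-L}).$$
Thus $\Lambda/M$ is bounded in probability. Furthermore,
$$\log M\le i\log(2i)+(1-\varepsilon)g+\sum_{k\in\mathcal S}|Y_k-n\mu| .$$
Here $i\log(2i)=o(g)$, and the last sum has mean at most $i\sigma\sqrt n=O(i\sqrt L+\sqrt{ig})=o(g)$. So the right side of (15) tends to zero. Finally, choose a set $\mathcal S$ whose probability is at most the average. □

*Proof of (2).* Lemma 3 with $i=m$ gives the lower bound. For $0<\theta<1$, Lemma 1(a) gives $\mathbf E_0e^{\theta(W_n-L)^+}\le1+\theta/\{(1-\theta)K\}$. Hence
$$\mathbf P_0\Big\{\sum_k(W_{k,n}-L)^+\ge b\Big\}\le e^{\theta/(1-\theta)-\theta b}.$$
Taking $\theta=1-g^{-1/2}$, Lemma 2(a) shows that some $b\sim g$ meets the ARL constraint. Under $\mathbf P_m$, the statistic exceeds this $b$ whp at time $\lceil(1+\varepsilon)(L+g/m)/\mu\rceil$. Now apply Lemma 2(b). □

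**Lemma 4.** *Let $m\le j=O(g)$, $B=g+(j+1)L$ and $b\ge(1-o(1))B$. Put $n=\lfloor(1-\varepsilon)(g+jL)/(m\mu)\rfloor$. For any counter, $T=T(R,b)$ satisfies*
$$\mathbf P_m(T\le n,\ R_T\le m+1+\varepsilon j/2)\to0 .$$

*Proof.* By (1), $\log n=o(L)$, and $\mu n\ge(1-\varepsilon)(L+g/m)-\mu\ge L$ for small $\varepsilon$ and large $K$. On the stated event, Lemma 1(d) gives, outside a set of vanishing probability,
$$G_T\le(1+o(1))\{m\mu n+(1+\varepsilon j/2)L\}\le(1+o(1))\{B-\varepsilon(g+jL)/2\}.$$
Since $g+jL\ge B/2$, this is eventually less than $b$, which is impossible at an alarm. □

*Proof of Theorem 1.* Apply Lemma 3 with $i=\max\{1,\lfloor(1-\varepsilon)g/a\rfloor\}$, which the condition on $a$ permits. Put $t=\nu+n-1$ and work under $\mathbf P_{\nu,\mathcal S}(\cdot\mid T\ge\nu)$. Whp there is no alarm by time $t$, so $b>G_t$. Also, by the law of large numbers,
$$\sum_{k\in\mathcal S}W_{k,t}\ge\sum_{k\in\mathcal S}Y_k\ge(1-o(1))\{iL+(1-\varepsilon)g\}\quad\text{whp}.\tag{16}$$
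If $j=0$, then $i=1$, and $G_t$ is at least the left side of (16). This gives (7).

Suppose $j\ge1$. For small $\varepsilon$, regularity gives $(1-\varepsilon-o(1))j\le i\le(1-\varepsilon)g/a$. The second inequality implies $n\ge\tau\ge L/\mu$. Apply Lemma 1(c) to the unaffected CUSUMs reset just before $\nu$, and combine it with (16). This yields $V_{i+1,t}\ge(1-\varepsilon-o(1))B(a)$ whp.

By (5) and Markov's inequality applied to $i+1-\min(R_t,i+1)$, we have $R_t\ge(1-\sqrt\delta)(i+1)$ with probability at least $1-\sqrt\delta$. Now $V_{r,t}$ is nondecreasing in $r$, and $V_{r,t}/r$ is nonincreasing. Therefore, whp,
$$b>G_t\ge(1-\sqrt\delta)V_{i+1,t}\ge(1-\varepsilon-o(1))B(a).$$
Since $b$ is deterministic, (7) follows.

If $m>j$, then (9) follows from (2). If $m\le j$, then (7), (8) and Lemma 4 give $\mathbf P_m(T\le n)\to0$ for the $n$ of that lemma. Since $D_m(T)\ge\mathbf E_mT$, this proves (9). □

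*Proof of Corollary 1.* (a) Any integer larger than a counting time is also a counting time. By (1), we may therefore enlarge $\tau$ so that $a=o(L)$ and $a/(\sqrt L+\log g)\to\infty$. Then $j\sim g/a\to\infty$, so $a$ is regular and (8) holds. By (9), $D_m(T)\ge(1-o(1))gL/(am\mu)$. The claim follows from $L/a\to\infty$ and $L=O(g)$.

(b) We have $g+jL\ge g\mu\tau/a-L=(1-o(1))g\mu\tau/a$. By (9), the second term of (10) is at most $a/(\mu\tau)+o(1)$, and $a/(\mu\tau)=1-L/(\mu\tau)$. □

*Proof of Theorem 2.* Write $B=B(A)$. Note that $j=O(g)$ and $h=L+A+O(1)$.

We first record a tail bound. Let $1\le s\le r=O(g)$ be integers with $r/s\to1$. By Lemma 1(b), the number of unaffected CUSUMs above $\log\{K/(r\alpha)\}$ is binomial with mean at most $cs$, where $c=(\kappa+o(1))\alpha<1$. Since $I(c)\sim A$, Chernoff's bound gives, uniformly in time,
$$\mathbf P\Big(\text{at least $s$ unaffected CUSUMs exceed }\log\frac K{r\alpha}\Big)\le e^{-sI(c)}=e^{-(1+o(1))sA}.\tag{17}$$

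*A sufficient threshold.* Let $r=\lfloor(1+\varepsilon)(j+1)\rfloor$. Regularity gives $\liminf rA/g>1$. By (17) with $s=r$, eventually $\mathbf P_0(N_n\ge r)\le1/(8\gamma)$ for all $n$. If $N_n<r$, then $G_n\le V_{r,n}$. Lemma 1(a) gives $\mathbf E_0e^{(1-\varepsilon)W_n}\le1/\varepsilon$, so a union bound over sets of size $r$ yields
$$\mathbf P_0(V_{r,n}\ge b)\le(K/\varepsilon)^re^{-(1-\varepsilon)b}.$$
This equals $1/(8\gamma)$ at $b=\{\log(8\gamma)+r\log(K/\varepsilon)\}/(1-\varepsilon)$. That value lies between $B$ and $(1+o(1))(1+\varepsilon)B/(1-\varepsilon)$. Let $\varepsilon\to0$ slowly and apply Lemma 2(a).

*A necessary threshold.* By passing to subsequences, we may assume that either $\liminf A/L>0$ or $A=o(L)$. In the first case, (6) shows that $\tau=\lceil(h+h^{2/3})/\mu\rceil$ is a counting time, and $\mu\tau-L\sim A$. Then (7) gives the claim.

In the second case, $j\to\infty$ and $B\sim jL$. Put $i=\lfloor(1-\varepsilon)j\rfloor$ and $n=\lceil3L/\mu\rceil$. The levels $x_l=\log\{K/(l\alpha)\}$, $l\le i$, are uniformly asymptotic to $L$. By Lemma 1(b), there is $c=(\kappa-o(1))\alpha$ such that $\mathbf P_0(W_n>x_l)\ge lc/K$ for all $l\le i$. By quantile coupling, there are independent uniform variables $\xi_k$ such that $\xi_k<lc/K$ implies $W_{k,n}>x_l$.

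Consider the event that exactly $i$ of the $\xi_k$ are below $ic/K$, and that their $l$th smallest is below $lc/K$ for each $l\le i$. The set of points in $(0,i)^i$ whose $l$th smallest coordinate is below $l$ for each $l$ has volume $(i+1)^{i-1}$. This is the number of parking functions of length $i$ (Konheim and Weiss, 1966). See Finner and Roters (2002) for related step-down calculations. The event therefore has probability
$$\binom Ki(i+1)^{i-1}\Big(\frac cK\Big)^i\Big(1-\frac{ic}K\Big)^{K-i}=e^{-iI(c)+O(\log i)}=e^{-(1-\varepsilon+o(1))g},$$
by Stirling's formula and $i^2=o(K)$. On this event $N_n\ge i$, so $G_n\ge ix_i=(1-\varepsilon+o(1))B$. If $b\le ix_i$, Lemma 2(b) gives $\mathbf E_0T_\alpha(b)\le ne^{(1-\varepsilon+o(1))g}<\gamma$. This completes the proof of (a).

*Upper bound on the delay.* Let $d/\mu$ be the expression claimed in (b), and put $n=\lceil(1+\varepsilon)d/\mu\rceil$. Under $\mathbf P_m$, all affected CUSUMs exceed $(1+\varepsilon/2)d$ at time $n$ whp. If $j=0$, then $d=B$, so $G_n\ge b$ whp.

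If $j\ge1$, the inequalities $jA\le g<(j+1)A$ give $d\ge L+A$ and $md\ge g+jL$. Thus whp all affected CUSUMs exceed $h$, and $R_n\ge m+1$. By Lemma 1(c), whp,
$$G_n\ge(1+\varepsilon/2)(g+jL)+L-L^{2/3}\ge b .$$
In both cases Lemma 2(b) gives $D_m\le(1+\varepsilon+o(1))d/\mu$.

*Lower bound on the delay.* Put $n=\lfloor(1-\varepsilon)d/\mu\rfloor$. Suppose first that $m>j$. Then $d\ge L+g/m$ and $d\le(1+o(1))\min(h,b)$. For small $\varepsilon$, (1) and Lemma 1(d) show that whp all CUSUMs stay below $(1-\varepsilon/2)d$ up to time $n$. There is then no rejection and no alarm by time $n$.

Now let $m\le j$, and put $s=\lfloor\varepsilon j/2\rfloor+1$. If $R_t>m+1+\varepsilon j/2$, then $N_t\ge m+s$. At least $s$ unaffected CUSUMs must then exceed $\log\{K/((m+s)\alpha)\}$.

- If $j\to\infty$, this has probability at most $e^{-(\varepsilon/2+o(1))g}$ by (17).
- If $j$ is bounded, Lemma 1(a) bounds the probability by $(m+s)\alpha=O(e^{-g/(j+1)})$.

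Since $\log n=o(g)$, a union bound over $t\le n$ and Lemma 4 give $\mathbf P_m(T_\alpha(b)\le n)\to0$. □

*Proof of Theorem 3.* Fix a positive integer $r$. We show that $R_T>r$ whp. Define
$$H_t=\sum_{k\le m}U_{k,t},\qquad b'=b-(2r+1)L,\qquad t_0=\inf\{t:H_t>b'\},\qquad t_1=t_0+\lfloor\sqrt L\rfloor .$$
Since $b\sim gL/A$, the law of large numbers gives $t_0\sim b/(m\mu)$ in probability. In particular, whp all affected CUSUMs exceed $h$ throughout $[t_0,t_1]$.

The overshoot $H_{t_0}-b'$ has bounded mean (Lorden, 1970). Hence $H_t=b'+O_P(\sqrt L)$ uniformly on $[t_0,t_1]$. Moreover, for all $t$,
$$0\le\sum_{k\le m}W_{k,t}-H_t\le-\sum_{k\le m}\inf_{s\ge0}U_{k,s}=O_P(1).$$
By Lemma 1(d), whp all unaffected CUSUMs stay below $2L$ up to $t_1$. So whp, at every $t\le t_1$ with $R_t\le r$,
$$G_t\le b'+o(L)+2rL<b .$$
On the other hand, suppose $2r+2$ unaffected CUSUMs exceed $h$ at some $t\in[t_0,t_1]$. They are selected together with the affected ones, so whp $G_t\ge b'-o(L)+(2r+2)L>b$. It remains to show that such a time exists whp.

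Condition on the affected streams, which fixes $t_0$. We may assume $t_0\ge3L/\mu$. Fix an integer $\ell$, and take $\ell$ times in $[t_0,t_1]$ with spacing $\lfloor\sqrt L/\ell\rfloor$. By Lemma 1(b), an unaffected CUSUM exceeds $h$ at any one of them with probability $(\kappa\alpha+o(1))/K$, uniformly in $t_0$.

For two times $t<t+s$, we have $W_{t+s}=\max(W_t+U',W')$, where $(U',W')$ is a copy of $(U_s,W_s)$ independent of $W_t$. Thus, for every $y>0$,
$$\mathbf P_0(W_t>h,\ W_{t+s}>h)\le e^{-h}\{e^{-y}+\mathbf P_0(U_s>-y)+e^{-h}\}.$$
Under $f_0$, $U_s\to-\infty$. Letting $s\to\infty$ and then $y\to\infty$ shows that this probability is $o(1/K)$ for any two of the chosen times.

The joint generating function of the $\ell$ exceedance counts therefore converges to that of independent Poisson variables with mean $\kappa\alpha$. The probability that all counts are below $2r+2$ tends to $\mathbf P\{\mathrm{Poisson}(\kappa\alpha)<2r+2\}^\ell$. Letting $\ell\to\infty$ completes the proof. □

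*Proof of Theorem 4.* Since $\sqrt\tau=o(a)$, (12) gives $A\sim\log(1/\alpha)\sim a$. By (6), the BH counter satisfies (5) with $\delta=\sigma^2\sqrt\tau/a\to0$. So does the larger counter $\widetilde R$.

By Lemma 1(a),
$$\mathbf P_0(N_n'\ge1)\le\sum_{r\ge1}\binom Kr\frac{K^{-r}}{8\gamma}\le\frac{e-1}{8\gamma}<\frac1{4\gamma}.$$
The two monitoring statistics agree when $N_n'=0$. Theorem 2(a) and Lemma 2(a) therefore give both ARL claims.

For $m\le j$, Theorem 2(b) gives the stated delay for $T_\alpha(b)$, and $\widetilde T\le T_\alpha(b)$. For $m>j$, put $n=\lceil(1+\varepsilon)(L+g/m)/\mu\rceil$. Whp all affected CUSUMs exceed $(1+\varepsilon/2)(L+g/m)$ at time $n$. Then $N_n'\ge m$, and the statistic of $\widetilde T$ is at least
$$(1+\varepsilon/2)(g+mL)\ge(1+\varepsilon/2)B(a)\ge b .$$
Lemma 2(b) now gives the upper bound on $D_m(\widetilde T)$ in both cases.

Next we bound the overcount. If $N_t>m$, some unaffected CUSUM exceeds $\log\{K/((m+1)\alpha)\}$. If $N_t'=m+s$ with $s\ge1$, then $s$ unaffected CUSUMs are at least $L+\log(8\gamma)/(m+s)$. Hence, for every $t$,
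$$\mathbf P_m(\widetilde R_t>m+1)\le(m+1)\alpha+\sum_{s\ge1}\frac{(8\gamma)^{-s/(m+s)}}{s!}\le(m+1)\alpha+2\gamma^{-1/(m+1)} .$$
Both stopping times have mean $O(gL)$ under $\mathbf P_m$, so both are at most $g^2L$ whp. Since $\log(g^2L)=O(\log g)$ is both $o(a)$ and $o(g)$, a union bound shows that whp neither counter exceeds $m+1$ up to that time. In particular (8) holds, and Theorem 1 supplies the matching lower bound. □
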